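\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}

\begin{document}

\title{A Short Proof of the Vector-Quantizer Bound for the Gaussian MAC with
Unidirectional Conferencing Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sufficient condition of Bross and Laufer for sending a memoryless
bivariate Gaussian source over a Gaussian multiple-access channel when Encoder~1
has a rate-limited link to Encoder~2. We give a short, self-contained proof that
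every distortion pair in their vector-quantizer region is achievable. The proof
keeps their channel inputs and estimators but nests the three codebooks, which
makes three of their seven channel constraints unnecessary. Codewords are drawn
with likelihood weights, as in the method of Yassaee, Aref and Gohari, so that
quantization, conferencing and decoding are analyzed together by one application
of Jensen's inequality. As a by-product, we find that the accompanying necessary
condition fails as printed, and we prove a corrected form.
\end{abstract}

\section{Introduction and Problem Statement}

Two encoders each observe one component of a bivariate Gaussian source. They share
a Gaussian multiple-access channel (MAC) to a receiver that estimates both
components. Before transmission starts, Encoder~1 may send Encoder~2 a message of
limited rate. This model is due to Bross and Laufer \cite{BL}. Their main
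sufficient condition for the achievability of a distortion pair,
\cite[Theorem~2]{BL}, is the subject of this note.

Throughout, bold letters denote vectors in $\mathbb R^n$, logarithms are to base~2,
and $\E$ denotes expectation. For a power fraction $\beta\in[0,1]$ we write
$\bar\beta\triangleq1-\beta$.

Formally, the source $(\bS_1,\bS_2)$ consists of $n$ independent identically
distributed (IID) centered Gaussian pairs with variances $\sigma^2>0$ and
correlation coefficient $\rho\in[0,1]$. The conference message $W=f(\bS_1)$ takes
at most $2^{nC_{12}}$ values. The channel inputs and output are
\[
\bX_1=\varphi_1(\bS_1),\qquad \bX_2=\varphi_2(\bS_2,W),\qquad \bY=\bX_1+\bX_2+\bZ,
\]
where $\bZ$ has IID $\mathcal N(0,N)$ entries and is independent of the source. The
inputs must satisfy $\E\|\bX_\nu\|^2\le nP_\nu$, and the receiver outputs
$\hat\bS_\nu=\phi_\nu(\bY)$, $\nu=1,2$. A \emph{code} is a choice of the
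deterministic maps $f,\varphi_1,\varphi_2,\phi_1,\phi_2$ that obeys these
constraints.

\medskip
{\it Definition 1:} For given $\sigma^2$, $\rho$ and $P_1,P_2,N,C_{12}>0$, the pair
$(D_1,D_2)$ is \emph{achievable} if some sequence of codes has
$\limsup_{n\to\infty}\frac1n\E\|\bS_\nu-\hat\bS_\nu\|^2\le D_\nu$ for $\nu=1,2$.
\medskip

Without a conference, Lapidoth and Tinguely \cite{LT} proposed quantizing each
component and using the scaled quantizer output as the channel input. In \cite{BL},
Encoder~1 also quantizes its own quantization error and conveys the result to
Encoder~2 by Wyner--Ziv binning \cite{WZ}, and both encoders transmit this third
codeword coherently. The analysis in \cite{BL} is geometric. It treats seven
decoding error events separately, controls the angles between sources and
codewords, and compares the receiver with a genie-aided one. It takes more than
forty lemmas, and we know of no other proof of the theorem in the literature.

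General methods exist for problems of this kind. The hybrid coding theorem of
Minero, Lim and Kim \cite{MLK} recovers the sufficient conditions of \cite{LT}
through typicality and discretization, but has no conference link. Lee and Chung
\cite{LC} prove a coding theorem for acyclic networks, with a Gaussian version,
that allows superposed codebooks and the simultaneous selection of several
codewords. Liu and Li \cite{LL} give a one-shot network theorem for finite
alphabets. Our Theorem~\ref{th:main} can presumably be extracted from \cite{LC},
but that would only move the work into the proof of a much more general result.
Our proof of Theorem~\ref{th:main} invokes no coding theorem.

The two tools we use are known. The first is to attach fresh private codebooks to
each common codeword. This goes back to Slepian and Wolf \cite{SW}, and was used
for conferencing by Willems \cite{Wil} and for hybrid coding of sources with a
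common part by Yu, Li and Chen \cite{YLC}. The second is to draw indices with
likelihood weights and bound the probability of success by Jensen's inequality.
This is the technique of Yassaee, Aref and Gohari \cite{YAG}; see also the
likelihood encoder of \cite{SCP}. The Gaussian test variables, the gains and the
estimators are those of \cite{BL}.

This note contributes the following.
\begin{itemize}
\item We show that if Encoder~1 selects its two codewords jointly, the codebooks of
\cite{BL} can be nested at unchanged rates. Three of the seven decoding error
events then disappear. One of them carries a bound that can exceed the usual
mutual-information bound (Remark~\ref{rem:lambda}).
\item We analyze the whole scheme with one inequality, directly for Gaussian
variables. No covering, packing or Markov lemma, no spherical geometry and no
discretization is needed.
\item We give a counterexample to the necessary condition \cite[Theorem~1]{BL} as
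printed, and a corrected version. This part is not used in the main proof.
\end{itemize}

Section~II states the results. Sections~III and~IV prove the sufficient condition,
and Section~V proves the necessary one.

\section{Main Results}

\subsection{Vector-quantizer scheme}

Fix rates $R_1,R_2,R_c\ge0$ and power fractions $\beta_1,\beta_2\in[0,1]$. Put
$q_x\triangleq2^{-2R_x}$ for $x\in\{1,2,c\}$ and $q\triangleq q_1q_c$, and define
\begin{gather*}
\tilde\rho\triangleq\rho\sqrt{(1-q_1)(1-q_2)},\qquad
\bar\rho\triangleq\rho\sqrt{q_1(1-q_c)(1-q_2)},\\
\Delta\triangleq1-\tilde\rho^2-\bar\rho^2=1-\rho^2(1-q)(1-q_2)>0,\\
a_\nu\triangleq\sqrt{\bar\beta_\nu P_\nu},\qquad
c_1\triangleq\sqrt{\beta_1P_1},\qquad
c_2\triangleq\sqrt{\beta_2P_2+a_2^2\bar\rho^2}-a_2\bar\rho,\\
\eta\triangleq c_1+c_2,\qquad
\lambda_{12}\triangleq a_1^2+2\tilde\rho a_1a_2+a_2^2 .
\end{gather*}
Here $a_\nu$ and $c_\nu$ are the gains $a_{\nu,1}$ and $a_{\nu,2}$ of \cite{BL},
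rescaled for codewords of unit variance. The quantities
$\tilde\rho,\bar\rho,\eta,\lambda_{12}$ are the same as in \cite{BL}.

\begin{theorem}\label{th:main}
Suppose that
\begin{align}
R_1&<\frac12\log\frac{a_1^2\Delta+N(1-\bar\rho^2)}{N\Delta},\label{eq:r1}\\
R_2&<\frac12\log\frac{a_2^2\Delta+N}{N\Delta},\label{eq:r2}\\
R_1+R_2&<\frac12\log\frac{\lambda_{12}-a_2^2\bar\rho^2+N}{N\Delta},\label{eq:r12}\\
R_1+R_2+R_c&<\frac12\log\frac{\lambda_{12}+2\eta a_2\bar\rho+\eta^2+N}{N\Delta},
\label{eq:rall}\\
C_{12}&>R_c+\frac12\log\bigl(1-\rho^2q_1(1-q_c)\bigr).\label{eq:conf}
\end{align}
Then every pair with $D_1>\sigma^2d_1$ and $D_2>\sigma^2d_2$ is achievable, where
\[
d_1\triangleq q\,\frac{1-\rho^2(1-q_2)}{\Delta},\qquad
d_2\triangleq q_2\,\frac{1-\rho^2(1-q)}{\Delta}.
\]
\end{theorem}
\begin{IEEEproof}
See Section~III.
\end{IEEEproof}

\begin{corollary}[Bross and Laufer]\label{cor:BL}
The conclusion of Theorem~\ref{th:main} holds if \eqref{eq:r1} and \eqref{eq:conf}
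hold together with
\begin{align*}
R_2&<\frac12\log\frac{a_2^2\Delta+N}{N\Delta+\lambda_2},\qquad\text{where }
\lambda_2\triangleq
\frac{N^2\bar\rho^2\tilde\rho^2(2+\tilde\rho^2)}{\beta_2P_2\Delta+N},\\
R_1+R_2&<\frac12\log\frac{\lambda_{12}-a_2^2\bar\rho^2+N}
{N(1-\tilde\rho^2)(1-a_2^2\bar\rho^2/\lambda_{12})},\\
R_1+R_2+R_c&<\frac12\log\frac{\lambda_{12}+2\eta a_2\bar\rho+\eta^2+N}
{N(1-\tilde\rho^2)(1-\bar\rho^2)}.
\end{align*}
In particular it holds under the hypotheses of \cite[Theorem~2]{BL}, which are
these five inequalities and three further upper bounds, on $R_c$, $R_1+R_c$ and
$R_2+R_c$.
\end{corollary}
\begin{IEEEproof}
See Section~IV.
\end{IEEEproof}

\begin{remark}
The distortion bounds in \cite[Theorem~2]{BL} are exactly $\sigma^2d_1$ and
$\sigma^2d_2$, so every pair listed there is achievable. Our code is again a vector
quantizer with linear inputs and linear estimates. Its codebook and selection rules
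differ from those of \cite{BL}, and we make no claim about the minimum-distance
decoder used there.
\end{remark}

\begin{remark}\label{rem:lambda}
With three independent codebooks, the receiver may err in the common codeword
alone. The usual mutual-information bound for that event is
\[
R_c<\frac12\log\frac{\eta^2\Delta+N(1-\tilde\rho^2)}{N\Delta}.
\]
The bound in \cite{BL} has $N\Delta+\lambda_c$ in the denominator, and the term
$\lambda_c$ defined there is negative when $\bar\rho>0$ and
$\bar\beta_1P_1<\sigma^2(1-q_1)$. A routine hybrid-coding analysis of the original
codebooks therefore does not directly give the stated theorem. With nested
codebooks this event does not arise.
\end{remark}

\subsection{Necessary condition}

Let $R_{S_1,S_2}(D_1,D_2)$ be the joint rate-distortion function of the source, and
let $R_{S_2|S_1}(D_2)=\frac12\log\max\{1,\sigma^2(1-\rho^2)/D_2\}$ be the
conditional one.

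\begin{proposition}\label{prop:nec}
If $(D_1,D_2)$ is achievable and $D_1,D_2>0$, then for some $\gamma\in[0,1]$
\begin{align}
R_{S_1,S_2}(D_1,D_2)&\le
\frac12\log\Bigl(1+\frac{P_1+P_2+2\sqrt{(1-\gamma)P_1P_2}}{N}\Bigr),\label{eq:n1}\\
R_{S_2|S_1}(D_2)&\le\frac12\log\Bigl(1+\frac{\gamma P_2}{N}\Bigr).\label{eq:n2}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Section~V.
\end{IEEEproof}

\begin{remark}
In \cite[Theorem~1]{BL} these inequalities are asserted with
$\gamma=\bar\beta(1-\rho^2)\le1-\rho^2$. That range is too small. For
$\sigma^2=N=1$, $\rho^2=\frac12$, $P_1=20$ and $P_2=2$, it would force
$D_2\ge\frac14$ by \eqref{eq:n2}. But take $\beta_1=\beta_2=R_c=0$, $q_1=0.1$ and
$q_2=0.3$, so that $\Delta=0.685$. Then \eqref{eq:r1}--\eqref{eq:conf} hold for
every $C_{12}>0$, and $d_2=0.165/0.685<\frac14$.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}

By scaling the source we may assume that $\sigma^2=1$. The hypotheses remain true
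when $P_1$ and $P_2$ are slightly decreased, and $d_1,d_2$ do not depend on the
powers. It thus suffices to construct, for every small $\epsilon>0$, codes with
powers at most $P_\nu+\epsilon$ and distortions at most $d_\nu+\epsilon+o(1)$.

\subsection{Gaussian test variables}

Let $V,U_1,G_1,G_2,G_3\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,N)$ be
independent, and set
\begin{align*}
S_1&=\sqrt{1-q_1}\,U_1+\sqrt{q_1(1-q_c)}\,V+\sqrt q\,G_1,&
S_2&=\rho S_1+\sqrt{1-\rho^2}\,G_2,\\
U_2&=\sqrt{1-q_2}\,S_2+\sqrt{q_2}\,G_3,&
Y&=a_1U_1+a_2U_2+\eta V+Z.
\end{align*}
Then $(S_1,S_2)$ has the law of a source pair, and $(V,U_1)-S_1-S_2-U_2$ is a
Markov chain. Also $\E U_2^2=1$, $\E[U_1U_2]=\tilde\rho$ and $\E[VU_2]=\bar\rho$,
which gives $\E(a_\nu U_\nu+c_\nu V)^2=P_\nu$.

Write $\Gamma(T)$ for the determinant of the covariance matrix of a tuple $T$, so
that $\Gamma(T,O)=\Gamma(T)\Var(O|T)$ for a scalar $O$. This rule gives
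$\Gamma(V,U_1,U_2)=\Delta$, hence $\Gamma(V,U_1,U_2,Y)=N\Delta$, and
\begin{equation}\label{eq:dets}
\begin{aligned}
\Gamma(V,U_1,S_1)&=q_1q_c,&\quad
\Gamma(V,U_2,Y)&=a_1^2\Delta+N(1-\bar\rho^2),\\
\Gamma(V,S_1)&=1-q_1(1-q_c)\ge q_c,&
\Gamma(V,U_1,Y)&=a_2^2\Delta+N,\\
\Gamma(U_2,S_2)&=q_2,&
\Gamma(V,Y)&=\lambda_{12}-a_2^2\bar\rho^2+N,\\
\Gamma(V,S_2)&=1-\rho^2q_1(1-q_c),&
\Gamma(Y)&=\lambda_{12}+2\eta a_2\bar\rho+\eta^2+N.
\end{aligned}
\end{equation}
The right column lists the numerators in \eqref{eq:r1}--\eqref{eq:rall}.

The linear estimator $g_\nu(V,U_1,U_2)\triangleq\E[S_\nu|V,U_1,U_2]$ has second
moment at most~1. By the same rule and the Markov chain, its mean squared error is
\[
\frac{\Gamma(V,U_1,S_\nu,U_2)}{\Gamma(V,U_1,U_2)}
=\frac{\Var(S_\nu|V,U_1)\,\Var(U_2|S_\nu)}{\Delta}=d_\nu .
\]

We use two laws for $(\bS_1,\bS_2,\bZ,\bV,\bU_1,\bU_2)$. Under $\mathbb Q$ it
consists of $n$ IID copies of the test variables. Under $\mathbb P$ the source and
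the noise are as before, but $\bV,\bU_1,\bU_2$ are standard Gaussian vectors
independent of them and of each other. In both cases
$\bY=a_1\bU_1+a_2\bU_2+\eta\bV+\bZ$. For a subtuple $T$ of $(V,U_1,U_2)$ and
$O\in\{S_1,S_2,Y\}$, define
\[
L(\mathbf t|\mathbf o)\triangleq\frac{p(\mathbf t|\mathbf o)}{p_0(\mathbf t)},
\]
where $p$ is the conditional density of $\mathbf T$ given $\mathbf O$ under
$\mathbb Q$, and $p_0$ is the standard Gaussian density. The arguments indicate
which $T$ and $O$ are meant, and $L=1$ if $T$ is empty. In every case used below
$\Gamma(T,O)>0$, so $L$ is finite and positive.

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item[(a)] Averaging $L(\mathbf t|\mathbf o)$ over some of the vectors in
$\mathbf t$, taken independent and standard Gaussian, deletes those vectors from
the argument.
\item[(b)] $d\mathbb Q/d\mathbb P=L(\bV,\bU_1|\bS_1)\,L(\bU_2|\bS_2)$.
\item[(c)] Under $\mathbb Q$,
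$\frac1n\log L(\mathbf T|\mathbf O)\to\frac12\log\bigl(\Gamma(O)/\Gamma(T,O)\bigr)$
in probability.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) is marginalization of $p$, and (b) restates the Markov chain. Part (c) is
the law of large numbers: the $r$ entries of $T$ have unit variance, so each letter
contributes a term of mean
$\frac r2\log(2\pi e)-h(T|O)=\frac12\log\bigl(\Gamma(O)/\Gamma(T,O)\bigr)$.
\end{IEEEproof}

\subsection{Coding scheme}

Let $M_x=\lceil2^{n(R_x+\epsilon)}\rceil$ for $x\in\{1,2,c\}$, and let
$B=\lfloor2^{nC_{12}}\rfloor$. To \emph{draw} an index with given weights means to
choose it at random with probability proportional to its weight. Each terminal
makes its draw using its own independent random seed.

\medskip
{\bf Code Construction:} Generate independent standard Gaussian vectors
\[
\bV(k),\quad\bU_1(k,i),\quad\bU_2(k,j),\qquad
1\le k\le M_c,\quad1\le i\le M_1,\quad1\le j\le M_2 .
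\]

{\bf Encoding:} Encoder~1 draws $(k,i)$ with weights $L(\bV(k),\bU_1(k,i)|\bS_1)$.
It sends $W=k\bmod B$ to Encoder~2 and transmits $a_1\bU_1(k,i)+c_1\bV(k)$.

Encoder~2 draws $(k',j)$, among the pairs with $k'\equiv W\pmod B$, with weights
$L(\bV(k')|\bS_2)\,L(\bU_2(k',j)|\bS_2)$. It transmits $a_2\bU_2(k',j)+c_2\bV(k')$.

If the vector of Encoder~$\nu$ has squared norm above $n(P_\nu+\epsilon)$, that
encoder transmits $\mathbf 0$ instead.

\medskip
{\bf Reconstruction:} The receiver draws $(\hat k,\hat\imath,\hat\jmath)$ with
weights $L(\bV(\hat k),\bU_1(\hat k,\hat\imath),\bU_2(\hat k,\hat\jmath)|\bY)$. It
obtains $\hat\bS_\nu$ by applying $g_\nu$ letter by letter to these three
codewords, and replaces the result by $\mathbf 0$ if its squared norm exceeds $2n$.

\subsection{Expected distortion}

Let $\mathcal G$ be the set of tuples
$(\mathbf s_1,\mathbf s_2,\mathbf v,\mathbf u_1,\mathbf u_2)$ such that, for
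$\nu=1,2$ and $\mathbf g_\nu=g_\nu(\mathbf v,\mathbf u_1,\mathbf u_2)$,
\[
\|a_\nu\mathbf u_\nu+c_\nu\mathbf v\|^2\le n(P_\nu+\epsilon),\qquad
\|\mathbf g_\nu\|^2\le2n,\qquad
\|\mathbf s_\nu-\mathbf g_\nu\|^2\le n(d_\nu+\epsilon).
\]
By the law of large numbers, $\mathbb Q(\mathcal G)\to1$. Let $\mathcal A$ be the
event that the three draws agree, meaning $k'=k$ and
$(\hat k,\hat\imath,\hat\jmath)=(k,i,j)$, and that the source and the chosen
codewords form a tuple in $\mathcal G$.

\begin{proposition}\label{prop:success}
Under \eqref{eq:r1}--\eqref{eq:conf}, for every sufficiently small $\epsilon>0$,
$\Pr[\mathcal A]\to1$ as $n\to\infty$.
\end{proposition}
\begin{IEEEproof}
Fix a triple $(k,i,j)$, call its codewords $\bV,\bU_1,\bU_2$, and put
$\bY=a_1\bU_1+a_2\bU_2+\eta\bV+\bZ$. On $\mathcal G$, this is the channel output
when the encoders draw $(k,i)$ and $(k,j)$. Because the triple is fixed, the tuple
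$\Omega=(\bS_1,\bS_2,\bZ,\bV,\bU_1,\bU_2)$ has law $\mathbb P$ and is independent
of all the other codewords.

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the total weights in the three draws, computed
with $W=k\bmod B$ and with this $\bY$. The probability that $\mathcal A$ occurs
with the given triple is
\begin{equation}\label{eq:exact}
\pi_{kij}=\E\left[1_{\mathcal G}\cdot
\frac{L(\bV,\bU_1|\bS_1)}{\Sigma_1}\cdot
\frac{L(\bV|\bS_2)L(\bU_2|\bS_2)}{\Sigma_2}\cdot
\frac{L(\bV,\bU_1,\bU_2|\bY)}{\Sigma_3}\right].
\end{equation}

Group the terms of each total by the codewords they share with the fixed triple. A
term whose first index differs from $k$ shares none, and at most $M_c/B$ such
first indices are congruent to $k$ modulo $B$. Lemma~\ref{lem:L}(a) therefore gives
\begin{align*}
\E[\Sigma_1|\Omega]&\le L(\bV,\bU_1|\bS_1)+M_1L(\bV|\bS_1)+M_cM_1
=M_cM_1(1+\xi_1),\\
\E[\Sigma_2|\Omega]&\le L(\bV|\bS_2)\bigl(L(\bU_2|\bS_2)+M_2\bigr)+M_cM_2/B
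=M_2L(\bV|\bS_2)(1+\xi_2),\\
\E[\Sigma_3|\Omega]&\le L(\bV,\bU_1,\bU_2|\bY)(1+\xi_3),
\end{align*}
where
\begin{gather*}
\xi_1=\frac{L(\bV,\bU_1|\bS_1)}{M_cM_1}+\frac{L(\bV|\bS_1)}{M_c},\qquad
\xi_2=\frac{L(\bU_2|\bS_2)}{M_2}+\frac{M_c}{B\,L(\bV|\bS_2)},\\
\xi_3=\frac{M_1L(\bV,\bU_2|\bY)+M_2L(\bV,\bU_1|\bY)+M_1M_2L(\bV|\bY)+M_cM_1M_2}
{L(\bV,\bU_1,\bU_2|\bY)}.
\end{gather*}

The function $1/(x_1x_2x_3)=\exp(-\ln x_1-\ln x_2-\ln x_3)$ is convex for positive
arguments. Apply Jensen's inequality in \eqref{eq:exact} conditionally on $\Omega$.
The factors $L(\bV|\bS_2)$ and $L(\bV,\bU_1,\bU_2|\bY)$ cancel, leaving
\[
\pi_{kij}\ge\frac1{M_cM_1M_2}\,\E_{\mathbb P}\left[
\frac{1_{\mathcal G}\,L(\bV,\bU_1|\bS_1)L(\bU_2|\bS_2)}
{(1+\xi_1)(1+\xi_2)(1+\xi_3)}\right].
\]
Summing over the $M_cM_1M_2$ triples and using Lemma~\ref{lem:L}(b), we obtain
\begin{equation}\label{eq:key}
\Pr[\mathcal A]\ge
\E_{\mathbb Q}\left[\frac{1_{\mathcal G}}{(1+\xi_1)(1+\xi_2)(1+\xi_3)}\right].
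\end{equation}

By Lemma~\ref{lem:L}(c), $\frac1n\log$ of each of the eight terms in
$\xi_1,\xi_2,\xi_3$ converges in $\mathbb Q$-probability, and the limits can be
read from \eqref{eq:dets}. For the four terms of $\xi_1$ and $\xi_2$, the left
column shows that they are at most
\[
-2\epsilon,\qquad-\epsilon,\qquad-\epsilon,\qquad
R_c+\epsilon-C_{12}+\tfrac12\log\Gamma(V,S_2).
\]
For the four terms of $\xi_3$ they are
\begin{gather*}
R_1+\epsilon-\tfrac12\log\frac{\Gamma(V,U_2,Y)}{N\Delta},\qquad
R_2+\epsilon-\tfrac12\log\frac{\Gamma(V,U_1,Y)}{N\Delta},\\
R_1+R_2+2\epsilon-\tfrac12\log\frac{\Gamma(V,Y)}{N\Delta},\qquad
R_1+R_2+R_c+3\epsilon-\tfrac12\log\frac{\Gamma(Y)}{N\Delta}.
\end{gather*}
By \eqref{eq:r1}--\eqref{eq:conf}, all eight are negative for small $\epsilon$, so
$\xi_1,\xi_2,\xi_3\to0$ in $\mathbb Q$-probability. The integrand in \eqref{eq:key}
thus lies in $[0,1]$ and tends to~1 in probability, which proves the claim.
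\end{IEEEproof}

\medskip
For each $n$, fix a codebook and three seeds for which the conditional probability
$\delta_n$ of $\mathcal A^c$ is at most its average. Then $\delta_n\to0$. The
resulting code is deterministic, its conference message takes at most
$B\le2^{nC_{12}}$ values, and $\|\bX_\nu\|^2\le n(P_\nu+\epsilon)$ always.

On $\mathcal A$ we have $\|\bS_\nu-\hat\bS_\nu\|^2\le n(d_\nu+\epsilon)$, and in
every case $\|\bS_\nu-\hat\bS_\nu\|^2\le2\|\bS_\nu\|^2+4n$. Since
$\E\|\bS_\nu\|^4\le3n^2$, the Cauchy--Schwarz inequality yields
\[
\frac1n\E\|\bS_\nu-\hat\bS_\nu\|^2\le d_\nu+\epsilon+2\sqrt{3\delta_n}+4\delta_n,
\qquad\nu=1,2 .
\]
Theorem~\ref{th:main} follows. \hfill$\square$

\section{Proof of Corollary~\ref{cor:BL}}

The three displayed bounds have the same numerators as
\eqref{eq:r2}--\eqref{eq:rall}, so it is enough to check that their denominators
are at least $N\Delta$. For the first, $\lambda_2\ge0$. For the other two,
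$a_2^2\le\lambda_{12}$ gives
\[
(1-\tilde\rho^2)(1-a_2^2\bar\rho^2/\lambda_{12})
\ge(1-\tilde\rho^2)(1-\bar\rho^2)=\Delta+\tilde\rho^2\bar\rho^2\ge\Delta .
\]
Hence Theorem~\ref{th:main} applies. \hfill$\square$

\section{Proof of Proposition~\ref{prop:nec}}

We condition on what the encoders can share, as is standard for the Gaussian MAC
with cooperation (cf.\ \cite{BLW}). Given a code of length $n$, let
$\bX_2'=\E[\bX_2|\bS_1]$ and $\gamma_n=\E\|\bX_2-\bX_2'\|^2/(nP_2)\in[0,1]$. Then
$\E\|\bX_2'\|^2\le n(1-\gamma_n)P_2$. Since $\bX_1$ is a function of $\bS_1$,
\[
\E\langle\bX_1,\bX_2\rangle=\E\langle\bX_1,\bX_2'\rangle
\le n\sqrt{(1-\gamma_n)P_1P_2},\qquad
h(\bY|\bS_1)\le h(\bX_2-\bX_2'+\bZ).
\]
Moreover $h(\bY|\bS_1,\bS_2)=h(\bZ)$. By the Gaussian maximum-entropy bound,
$\frac1nI(\bS_1,\bS_2;\bY)$ and $\frac1nI(\bS_2;\bY|\bS_1)$ are therefore at most
the right sides of \eqref{eq:n1} and \eqref{eq:n2} with $\gamma=\gamma_n$. By data
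processing and the converses of the joint and conditional rate-distortion theorems,
they are at least the left sides evaluated at the distortions of the code. Both
rate-distortion functions are nonincreasing and continuous at positive distortions,
so passing to a subsequence along which $\gamma_n$ converges gives the result.
\hfill$\square$

\end{document}
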